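# The Price of Erasures: Optimal EV Charging Coordination Through an Untrusted Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**—Threshold signatures can reduce attacks on distributed electric vehicle (EV) charging to message erasures, but they cannot tell the operator whether a silent EV acted on its last message. We determine what this uncertainty costs when the station rating must never be exceeded. Suppose that the protocol has $R$ rounds, that the fallback schedules leave a fraction $h$ of the rating free, and that an adversary can erase any messages of EVs whose rated powers sum to at most $\tau$ times the rating. The loss of a protocol is the fraction that it forfeits of the saving attainable if the victims were known in advance. For $h=1$, we prove that the minimax loss over all convex instances is exactly $1-(1+\tau)^{-1/R}$. For every $h$, loss $\varepsilon$ requires $(1-\varepsilon)\ln(1+\tau)/(h\varepsilon)$ rounds, and $\lceil 2.45\ln(1+\tau)/(h\varepsilon)\rceil$ rounds suffice. The lower bound covers all protocols, including randomized ones with a trusted operator. The upper bound comes from a deterministic protocol that sells capacity in installments at common prices and lets each EV stake only what it has already earned or been insured for. This protocol runs no deficit, and it leaves no EV worse off than its fallback even if the prices are falsified.

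## I. Introduction

Coordinated charging lets a fleet of electric vehicles (EVs) share a connection rated well below their combined charging power. In a typical distributed scheme, such as the alternating direction method of multipliers (ADMM) [2], an operator sends a price signal and the EVs respond with schedules. The operator, or any intermediary on the path, may misuse this signal.

Islam *et al.* [1] recently protected this loop with threshold-signed broadcasts and recomputed uploads. Their central structural result is that the attacks they consider reduce to *erasures*: the adversary only decides which EVs stop coordinating, and when. They then let each victim recover from a price forecast. The iteration converges if the recovered schedules leave a feasible problem, which was not the case in all of their experiments.

This reduction raises the question of how much damage erasures alone can do. When an EV falls silent, the operator cannot tell whether the last instruction was lost or only the reply. Reassigning the capacity in that instruction may overload the station, whereas reserving it may waste it. Neither a signature nor a forecast resolves this ambiguity.

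A complete defense must therefore meet three requirements:

- *Safety:* Every EV obtains its energy and the rating holds.
- *Fairness:* The operator cannot turn the protocol against selected EVs.
- *Efficiency:* The fleet retains nearly all of the saving that the attack leaves attainable.

This paper gives a protocol that meets all three and proves that its efficiency is optimal.

**Table I. Comparison With Prior Work**

| Work | Communication faults | Shared constraint | Efficiency |
|---|---|---|---|
| Violation-free optimization [3], [4] | None | Holds at every common iterate | Convergence |
| Failure-tolerant ADMM [5] | Random, transient | Holds in the limit | Convergence |
| Escrow [13], [14] | Crashes, lost replies | Always holds | Not optimized |
| Certified ADMM [1] | Adversarial | Conditional | Conditional convergence |
| **This paper** | Adversarial | Always holds | Minimax rate; exact value for $h=1$ |

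### A. Related Work and Research Gaps

Violation-free methods keep each iterate of a distributed optimization feasible [3], [4]. Other methods converge despite random link failures [5], [6] or corrupted uplinks [7].

The ambiguity of a missing reply is the two generals problem [8]. Its known quantitative forms show that an error of order $1/R$ remains after $R$ rounds in coordinated attack [9] and in coin flipping [10]. Proceeding in small steps is the standard remedy, both in unenforced trade [11] and in congestion-free network updates with spare capacity [12]. Escrow methods preserve a budget by keeping uncertain grants reserved [13]. Zhu and Wang [14] recently proved such a guarantee under lost replies and partitions, and they explicitly leave aside the optimization of the allocation.

Three gaps remain. First, a sequence of feasible iterates need not be safe when an adversary stops different agents at different iterates. Second, the methods that are safe in this sense do not bound the welfare lost through stranded reservations. Third, to our knowledge, no lower bound identifies the best welfare that a safe protocol can guarantee.

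We borrow several ideas. Proposition 1 is the classical chain argument of [8], [9]. The objective used in each round is that of a quasi-linear Fisher market [15], whose multipliers are known as pacing multipliers [16]. Reinvesting earlier gains resembles the dynamics of [17], and the gradual elimination of candidates in our lower bound is in the spirit of [18]. Certified broadcast is taken from [1], [19]. The new elements are the rule that sets the budgets, the insured opening round, and the matching bounds.

### B. Contributions

- *The price of erasures:* We determine the minimax loss exactly for $h=1$ and the required number of rounds up to a small constant for every $h$ (Theorem 1, Corollary 1). The bounds involve neither the fleet size, nor the horizon, nor any regularity constant of the costs.
- *An optimal protocol:* A price-based protocol with $O(N)$ messages per round for $N$ EVs is safe, fair, and efficient for arbitrary convex costs and local constraints (Theorems 2 and 3).
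- *A converse for all protocols:* Randomization, cryptography, and a trusted operator cannot beat the lower bound, and no choice of fallback removes the loss (Theorem 4).
- *Application to an untrusted operator:* The guarantees extend to a convex grid cost and to a biased operator, including one that falsifies the signal identically for all EVs, a case excluded in [1] (Corollaries 2 and 3).

Sections II and III give the system and threat models, and Section IV presents the protocol and the results. Section V evaluates the bounds, Section VI discusses limitations, and Section VII concludes. The Appendix contains all proofs.

## II. System Model and Distributed Coordination

### A. System Model

Consider EVs $\mathcal N=\{1,\dots,N\}$ and $T$ slots with ratings $C\in\mathbb R_{>0}^T$. Vector inequalities are componentwise. EV $i$ chooses a schedule $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R_{\ge0}^T$ and incurs a continuous convex cost $\varphi_i(x_i)$, which includes its tariff cost. Its rated power is a vector $p_i$ with $x\le p_i$ for all $x\in\mathcal X_i$. The station requires

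$$\sum_{i\in\mathcal N}x_i\le C. \tag{1}$$

The windows, energy requirements, rate limits, and preference costs of [1] are a special case. The grid-stress cost of [1] is added in Corollary 2.

Each EV has a *fallback* $x_i^0\in\mathcal X_i$, which it follows if it hears nothing during the session. Examples are uniform charging and a schedule computed from a forecast.

**Assumption 1 (Headroom).** For some $h\in(0,1]$, the fallback load $z^0=\sum_i x_i^0$ satisfies $z^0\le(1-h)C$.

The spare capacity is thus $s=C-z^0\ge hC$. The case $h=1$ is the general convex packing problem, in which an agent that hears nothing takes nothing. It describes optional charging. It also describes fallbacks that avoid every slot that can be congested, once the other slots are eliminated from the model.

We work with deviations $d\in\mathcal D_i=\mathcal X_i-x_i^0$ and define

$$u_i(d)=\varphi_i(x_i^0)-\varphi_i(x_i^0+d),\qquad m_i=\max_{d\in\mathcal D_i}u_i(d),\qquad \pi_i(\lambda)=\max_{d\in\mathcal D_i}\,[u_i(d)-\lambda\cdot d].$$

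The *saving* $u_i$ is concave, may be negative, and satisfies $u_i(0)=0$. The quantity $\pi_i(\lambda)\ge0$ is the best net saving available at the price $\lambda$.

If only the EVs in $\mathcal S\subseteq\mathcal N$ are coordinated and the others keep their fallbacks, the optimal total saving is

$$W(\mathcal S)=\max\Big\{\sum_{i\in\mathcal S}u_i(d_i):\ d_i\in\mathcal D_i,\ \sum_{i\in\mathcal S}d_i\le s\Big\}. \tag{2}$$

### B. Coordination Protocols

A protocol has $R$ synchronous rounds. In each round, the operator sends a *downlink* to each EV, and each EV then returns an *uplink*. At the end, EV $i$ selects $x_i\in\mathcal X_i$ on the basis of the downlinks that it received, with $x_i=x_i^0$ if it received none. The operator knows the declared data of the EVs, as it must in [1] to recompute their uploads.

For the lower bound, the operator is trusted, messages and computation are unlimited, and all parties may share randomness. Such an operator can simulate signers, a ledger, or peer-to-peer links, provided that cutting off an EV also cuts it off from these.

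## III. Threat Model

We consider the three adversaries of [1]:

- *A1, biased operator:* It may falsify, withhold, or selectively deliver messages.
- *A2, man-in-the-middle attacker:* It controls the connections of some EVs.
- *A3, Byzantine EVs:* They may send arbitrary uplinks or none. We account for them by their declared data and assigned schedules, since no message protocol controls the power that they physically draw.

Authentication turns a modified message into a missing one, and Corollary 3 reduces A1 to the same case. We therefore study *erasure patterns*, which are arbitrary sets of downlinks and uplinks that are not delivered. The *attacked set* $\mathcal F$ consists of the EVs that lose at least one message, and $\mathcal S=\mathcal N\setminus\mathcal F$. A pattern is *$\tau$-limited* if

$$\sum_{i\in\mathcal F}p_i\le\tau C. \tag{3}$$

If $\tau C$ is at least the rated power of the whole fleet, every pattern is $\tau$-limited.

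A protocol is *safe* if (1) holds under every $\tau$-limited pattern. It has *loss* $\varepsilon\ge0$ if, under every such pattern,

$$\sum_{i\in\mathcal N}u_i(x_i-x_i^0)\ge(1-\varepsilon)\,W(\mathcal S). \tag{4}$$

The benchmark is a planner that is told the attacked set in advance and leaves those EVs at their fallbacks. For randomized protocols, we require (1) and (4) only in expectation for each fixed pattern, which strengthens the lower bound. Our protocol is deterministic, so its guarantees also hold against adaptive adversaries.

The *price of erasures* $\varepsilon^*(R,\tau,h)$ is the infimum of all $\varepsilon$ such that every instance with headroom $h$ admits a safe $R$-round protocol with loss $\varepsilon$. The next statement shows where this price comes from.

**Proposition 1 (Stranded capacity).** *Consider a deterministic safe protocol and an EV $i$ with $p_i\le\tau C$ whose attack-free schedule is $x_i^*$. For every slot $t$, some pattern that attacks only $i$ leaves at least $|x_i^*(t)-x_i^0(t)|/R$ of the rating unused in slot $t$.*

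A safe protocol therefore cannot always refill a congested slot after an attack. This is consistent with [1, Thm. 2], which takes the final schedule of each victim to be the one on the operator's books. An attacker that also drops uplinks can make the two differ.

## IV. Proposed Installment Framework

A first attempt is to sell a fraction $1/R$ of the capacity in each round to the EVs that value it most. Suppose, however, that $\tau+1$ EVs each want a whole slot and value it almost equally. The adversary can cut off the winner of every round, which causes a loss of about $\min\{1,\tau/R\}$. Our protocol replaces $\tau$ by $\ln(1+\tau)$ by limiting how much any EV can have at stake.

Its parameters are

$$\kappa=1+\tau,\qquad \nu=\min\{\tau,1-h\},\qquad M=R-\frac{\tau}{\kappa},\qquad \alpha=\frac{h}{hM+\tau/\kappa+\nu}. \tag{5}$$

Since $hM+\tau/\kappa\ge hR$, the installment size satisfies $\alpha\le h/(hR+\nu)\le1/R$.

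### A. Insured Opening Round

All EVs are initially *active*, so $\mathcal A_1=\mathcal N$. The operator solves the coordination problem with an enlarged capacity:

$$\max\sum_{i\in\mathcal N}u_i(d_i)\quad\text{s.t.}\quad d_i\in\mathcal D_i,\quad\sum_{i\in\mathcal N}d_i\le s+\tau C. \tag{6}$$

Let $(\hat d_i)$ be a solution and $\lambda^1\ge0$ a Lagrange multiplier. The first installment and the initial *budget* of EV $i$ are

$$d_i^1=\hat d_i/\kappa,\qquad g_i^1=m_i/\kappa.$$

The revenue from the extra capacity forms an insurance fund for the EVs that are later cut off.

### B. Budgeted Rounds and Settlement

For $g>0$, define

$$\psi_g(v)=\begin{cases}v,&v\le g,\\ g+g\ln(v/g),&v>g,\end{cases}$$

and let $\psi_0(v)=v$, which is used only when $m_i=0$. Each $\psi_g$ is increasing, concave, and continuously differentiable.

In round $r\ge2$, the active set $\mathcal A_r$ consists of the EVs in $\mathcal A_{r-1}$ whose acknowledgment of round $r-1$ arrived. The operator solves

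$$\max\sum_{i\in\mathcal A_r}\psi_{g_i^{r-1}}\big(u_i(d_i)\big)\quad\text{s.t.}\quad d_i\in\mathcal D_i,\quad\sum_{i\in\mathcal A_r}d_i\le s. \tag{7}$$

Let $(d_i^r)$ be a solution and $\lambda^r\ge0$ a multiplier, with $\lambda^r=0$ if $\mathcal A_r$ is empty. Each budget then rises to the largest saving reached so far:

$$g_i^r=\max\{g_i^{r-1},\,u_i(d_i^r)\}. \tag{8}$$

Because $s>0$, the point $d=0$ satisfies Slater's condition in (6) and (7). Hence the multipliers exist, complementary slackness holds, and each EV's part of the solution maximizes its own objective term minus $\lambda^r\cdot d$ over $\mathcal D_i$.

**Operator broadcast:** In round $r$, the operator sends $\lambda^r$ to the active EVs. If $\varphi_i$ is strictly convex, this price determines $d_i^r$. Otherwise, the operator attaches $d_i^r$ to break ties.

**EV local update:** EV $i$ starts at $x_i^0$. On receiving the price of round $r$, it adds $\alpha d_i^r$ to its schedule and sends an acknowledgment. After $k_i$ received prices, its schedule is

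$$x_i=x_i^0+\alpha\sum_{r=1}^{k_i}d_i^r. \tag{9}$$

An EV that is cut off keeps this schedule. If $\ell_i\le R$ is its last active round, then $k_i\in\{\ell_i-1,\ell_i\}$, and the operator need not know which.

**Settlement:** Let $\mu_i=\max_{d\in\mathcal D_i}\lambda^1\cdot d$. EV $i$ pays the congestion charge

$$b_i=\alpha\sum_{r=1}^{\ell_i}\lambda^r\cdot d_i^r-\frac{\alpha\mu_i}{\kappa}\,\mathbf 1[i\in\mathcal F], \tag{10}$$

where a negative charge is a credit. The EV thus pays for an installment that it may not have received, and it is refunded from the insurance fund. The operator knows $\mathcal F$, because these are exactly the EVs with a missing acknowledgment. The *net benefit* of EV $i$ is $B_i=u_i(x_i-x_i^0)-b_i$.

### C. Theoretical Guarantees

**Theorem 1 (Price of erasures).** *For all $R\ge1$, $\tau\ge0$, and $h\in(0,1]$,*

$$\frac{\kappa^{1/R}-1}{h+\kappa^{1/R}-1}\ \le\ \varepsilon^*(R,\tau,h)\ \le\ \bar\varepsilon:=\frac{R\,(1-\kappa^{-1/R})+\nu}{hR+\nu}. \tag{11}$$

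*For $h=1$, the two sides coincide, and*

$$\varepsilon^*(R,\tau,1)=1-(1+\tau)^{-1/R}.$$

For $h=1$, a single round therefore secures a fraction $1/(1+\tau)$ of the attainable saving, and $R$ rounds secure exactly the $R$th root of this fraction.

**Corollary 1 (Number of rounds).** *Let $\tau>0$ and $0<\varepsilon<1$. Achieving loss $\varepsilon$ safely on all instances with headroom $h$ requires $R\ge(1-\varepsilon)\ln\kappa/(h\varepsilon)$. Any $R\ge(\ln\kappa+\nu)/(h\varepsilon)$ suffices, and $\ln\kappa+\nu\le2.45\ln\kappa$.*

In particular, no safe protocol has a worst-case loss that decays geometrically in $R$.

Theorem 1 follows from Theorems 2–4. The upper bound rests on one property of the budget rule. Write $\theta_i^r=g_i^{r-1}/g_i^r\in(0,1]$, with $\theta_i^r=1$ if $m_i=0$.

**Lemma 1 (Self-financing).** *Let $r\ge2$, let $\lambda^r$ be arbitrary, and let $d_i^r$ maximize $\psi_{g_i^{r-1}}(u_i(d))-\lambda^r\cdot d$ over $\mathcal D_i$. Then, for every $d\in\mathcal D_i$,*

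$$u_i(d_i^r)-\lambda^r\cdot d_i^r\ \ge\ \theta_i^r u_i(d)-\lambda^r\cdot d+\big(g_i^r-g_i^{r-1}\big), \tag{12}$$

*and*

$$\lambda^r\cdot d_i^r\le g_i^{r-1}. \tag{13}$$

By (12) with $d=0$, every increase of the budget has been earned. By (13), the payment at stake never exceeds the previous budget. An EV's earlier earnings and its refund therefore cover any capacity that it strands.

**Theorem 2 (Safety and fairness).** *The installment protocol has the following properties.*

*(a) Safety: Under every $\tau$-limited pattern, $x_i\in\mathcal X_i$ for all $i$, and (1) holds. If $\tau\ge1-h$, this is true under every pattern, whatever its size.*

*(b) Fairness: Under every pattern, and even if the prices are arbitrary, each EV that responds and is billed as prescribed satisfies*

$$B_i\ \ge\ \alpha\max\Big\{0,\ \sum_{r=2}^{k_i}\pi_i(\lambda^r)-m_i\ln\kappa\Big\}. \tag{14}$$

*(c) No deficit: Under every $\tau$-limited pattern, $\sum_i b_i\ge\alpha\,\Lambda\cdot s\ge0$, where $\Lambda=\lambda^1/\kappa+\sum_{r=2}^R\lambda^r$.*

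By (14), no EV ends up worse off than with its fallback. Each EV also obtains, up to $m_i\ln\kappa/R$, the best net saving available at the prices that it received after the opening round.

**Theorem 3 (Efficiency).** *The installment protocol has loss $\bar\varepsilon$.*

**Theorem 4 (Converse).** *Let $\tau>0$.*

*(a) For every $\varepsilon$ below the left side of (11), some instance with headroom $h$ admits no safe $R$-round protocol with loss $\varepsilon$. The instance can have one slot and linear costs. If $h<1$, it can instead consist of EVs with interval windows, fixed energy requirements, a constant station rating, and a common tariff as their only cost.*

*(b) Suppose that the fallbacks may be chosen freely, subject to (1), with knowledge of everything except the tariff. The worst-case loss of a safe protocol is still at least $1-\kappa^{-1/R}$.*

It remains to cover the grid cost and the untrusted operator of [1].

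**Corollary 2 (Grid cost).** *Let $J$ be continuous, convex, and nondecreasing on $[0,C]$, and let $J_{\rm tot}=\sum_i\varphi_i(x_i)+J(\sum_i x_i)$. Let $J^*(\mathcal S)$ be its minimum subject to (1) with the attacked EVs at their fallbacks, and let $J^0=\sum_i\varphi_i(x_i^0)+J(C)$. A safe $R$-round protocol achieves, under every $\tau$-limited pattern,*

$$J_{\rm tot}\le J^*(\mathcal S)+\bar\varepsilon\,\big(J^0-J^*(\mathcal S)\big).$$

Against A1, we use the following guarantee of certified broadcast [1, Thm. 1(i)], [19]. Suppose that at most $f$ of $N_s$ signers are Byzantine, that a certificate needs more than $(N_s+f)/2$ partial signatures of an unforgeable threshold scheme, and that honest signers sign at most one message per session and round. Then, except with negligible probability, at most one message per round is certified, and every certified message was signed by an honest signer.

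Let the declared data be authenticated and fixed before the session. The message of round $r$ contains $\mathcal A_r$, $\lambda^r$, and any tie-breaking data. An honest signer signs it only if:

1. all earlier rounds are certified;
2. $\mathcal A_1=\mathcal N$ or, for $r\ge2$, $\mathcal A_r\subseteq\mathcal A_{r-1}$ and every member of $\mathcal A_r$ has signed an acknowledgment of round $r-1$; and
3. the price and installments are the solution of (6) or (7) selected by a fixed rule.

An EV accepts a round only if its message is certified, is current, and lists the EV as active.

**Corollary 3 (Biased operator).** *With these checks, except with negligible probability, any strategy of a computationally bounded adversary yields the prices and schedules of a run with an honest operator under some erasure pattern. If $\tau C\ge\sum_i p_i$, Theorems 2 and 3 therefore hold against A1–A3 jointly, with $\mathcal S$ the unattacked set of that pattern.*

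With a committee of constant size, a certified round still takes $O(N)$ messages.

## V. Numerical Evaluation of the Bounds

Table II evaluates (11); it involves no simulation. In [1], the rating is 1.2 times the peak load of uniform charging, so uniform fallbacks give $h=1/6$. The benign case study of [1] takes 115 iterations. The values of $\tau$ are illustrative.

**Table II. Price of Erasures**

| Attack size $\tau$ | Rounds $R$ | $h=1$ (exact, rounded) | $h=1/6$ (lower to upper bound) |
|---|---|---|---|
| 1 | 115 | 0.60% | 3.5% to 7.7% |
| 4 | 115 | 1.39% | 7.7% to 12.2% |
| 1 | 1000 | 0.07% | 0.41% to 0.92% |
| 4 | 1000 | 0.16% | 0.95% to 1.46% |

Consider an attacker that can cut off EVs with four times the station's rating. With $h=1/6$, the protocol retains more than 87% of $W(\mathcal S)$ after 115 rounds and more than 98.5% after 1000 rounds. Every entry has $\tau\ge1-h$, so the rating holds even if the attack is larger than anticipated.

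## VI. Discussion and Limitations

The proofs use only convexity and nonnegative resource consumption. They apply equally to feeder limits, bandwidth, and computing budgets. A conservative choice of $\tau$ is inexpensive, because the number of rounds grows only logarithmically in it.

The study has four limitations. First, for $h<1$, the exact minimax value remains open. As $R\to\infty$, (11) places $hR\,\varepsilon^*$ between $\ln\kappa$ and $\ln\kappa+\nu$. Second, the operator and the signers solve a convex program in each round from declared data. The lower bound also applies when costs are private, but we do not analyze the additional rounds needed to learn them. Third, efficiency refers to the declared costs, and strategic misreporting is not treated. Fourth, the guarantee is a worst-case one. The protocol hedges even when no attack occurs, and it does not readmit an EV after a lost message.

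## VII. Conclusion

After cryptography has reduced every attack to an erasure, a loss remains that no protocol can avoid, because capacity promised to a silent EV cannot be safely reused. For convex packing problems, this loss is exactly $1-(1+\tau)^{-1/R}$. With fallback headroom $h$, a small loss $\varepsilon$ takes on the order of $\ln(1+\tau)/(h\varepsilon)$ rounds. Selling capacity in insured, self-financed installments attains these limits while keeping the station within its rating and every EV at least as well off as with its fallback.

## Appendix: Proofs

We first record a consequence of (9). Since $\alpha k_i\le1$, the deviation $x_i-x_i^0$ is a convex combination of $0,d_i^1,\dots,d_i^{k_i}$, all of which lie in $\mathcal D_i$. Hence

$$x_i\in\mathcal X_i,\qquad u_i(x_i-x_i^0)\ge\alpha\sum_{r=1}^{k_i}u_i(d_i^r). \tag{15}$$

*Proof of Proposition 1:* Let $y^r$ be the schedule that EV $i$ selects if it receives exactly the first $r$ downlinks of the attack-free run. Then $y^0=x_i^0$ and $y^R=x_i^*$, so some $r$ satisfies $|y^r(t)-y^{r-1}(t)|\ge|x_i^*(t)-x_i^0(t)|/R$.

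Erase the uplink of $i$ in round $r$ and all later messages to and from $i$, and either erase or deliver its downlink of round $r$. The other EVs receive the same messages in both cases and select the same schedules, while $i$ selects $y^{r-1}$ or $y^r$. Since (1) holds in the case with the larger load in slot $t$, the other case leaves the difference unused. ∎

*Proof of Lemma 1:* We drop the index $i$ and write $\psi=\psi_{g^{r-1}}$ and $v=u(d^r)$. Checking the cases $v\le g^{r-1}$ and $v>g^{r-1}$ gives

$$\psi'(v)=\theta^r,\qquad(1-\theta^r)v=g^r-g^{r-1},\qquad\theta^r v\le g^{r-1}. \tag{16}$$

For $\eta\in(0,1]$, compare $d^r$ with $d^r+\eta(d-d^r)$. Optimality of $d^r$, concavity of $u$, and monotonicity of $\psi$ yield

$$\psi\big(v+\eta(u(d)-v)\big)-\psi(v)\le\eta\,\lambda^r\cdot(d-d^r).$$

Dividing by $\eta$ and letting $\eta\to0$ gives

$$\theta^r v-\lambda^r\cdot d^r\ge\theta^r u(d)-\lambda^r\cdot d.$$

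Adding the second relation of (16) proves (12). Setting $d=0$ and using the third relation proves (13). ∎

*Proof of Theorem 2:* (a) The inclusion $x_i\in\mathcal X_i$ is part of (15). By (6) and (7), the installments offered sum to at most

$$\frac{s+\tau C}{\kappa}+(R-1)s=Ms+\frac{\tau}{\kappa}C.$$

Only attacked EVs miss an offered installment, and each misses at most one. Since $x_i^0+d\ge0$ on $\mathcal D_i$, omitting an installment raises the load by at most $\alpha x_i^0$.

Assumption 1 and (3) give $\sum_{i\in\mathcal F}x_i^0\le\nu C$. If $\tau\ge1-h$, this follows from Assumption 1 alone. Using $C\le s/h$ and (5),

$$\sum_i x_i\le z^0+\alpha\Big[Ms+\Big(\frac\tau\kappa+\nu\Big)C\Big]\le z^0+\frac{\alpha}{h}\Big[hM+\frac\tau\kappa+\nu\Big]s=C.$$

(b) We again drop the index $i$. If $k=0$, the EV is attacked and $\ell=1$, so $B=\alpha(\mu-\lambda^1\cdot\hat d)/\kappa\ge0$.

Let $k\ge1$. Concavity gives $u(d^1)-\lambda^1\cdot d^1\ge\pi(\lambda^1)/\kappa$. Choose any $e^2,\dots,e^k\in\mathcal D$ and put

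$$\Sigma=\sum_{r=2}^k\big[\theta^r u(e^r)-\lambda^r\cdot e^r\big].$$

Summing (12) over the rounds gives

$$\sum_{r=1}^k\big[u(d^r)-\lambda^r\cdot d^r\big]\ \ge\ \frac{\pi(\lambda^1)}{\kappa}+\Sigma+g^k-g^1. \tag{17}$$

For an unattacked EV, (10) and (15) show that $B/\alpha$ is at least the left side of (17), and hence at least $\Sigma$.

An attacked EV may also be charged for installment $k+1$, which costs at most $\alpha g^k$ by (13), and it is refunded $\alpha\mu/\kappa$. Therefore

$$\frac B\alpha\ge\Sigma+\frac{\pi(\lambda^1)+\mu}{\kappa}-g^1.$$

Evaluating the definition of $\pi(\lambda^1)$ at a maximizer of $u$ gives $\pi(\lambda^1)+\mu\ge m=\kappa g^1$. Thus $B\ge\alpha\Sigma$ in both cases.

Taking $e^r=0$ gives $B\ge0$. Taking $e^r$ to attain $\pi(\lambda^r)$ gives

$$\Sigma\ge\sum_{r=2}^k\pi(\lambda^r)-m\sum_{r=2}^k(1-\theta^r).$$

If $m=0$, this proves (14). If $m>0$, then $g^k\le m$, and

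$$\sum_{r=2}^k(1-\theta^r)\le\sum_{r=2}^k\ln\frac1{\theta^r}=\ln\frac{g^k}{g^1}\le\ln\kappa.$$

(c) By complementary slackness, the charges before refunds sum to

$$\alpha\Big[\frac{\lambda^1\cdot(s+\tau C)}{\kappa}+\sum_{r=2}^R\lambda^r\cdot s\Big]=\alpha\,\Lambda\cdot s+\frac{\alpha\tau}{\kappa}\,\lambda^1\cdot C.$$

Since $\mu_i\le\lambda^1\cdot p_i$, condition (3) shows that the refunds do not exceed the last term. ∎

*Proof of Theorem 3:* Let $\gamma=\kappa^{-1/R}$, let $(d_i^*)_{i\in\mathcal S}$ attain $W=W(\mathcal S)$, and put $v_i=u_i(d_i^*)$.

Every $i\in\mathcal S$ has $k_i=R$. Apply (17) with $e^r=d_i^*$ for all $r$, and use $\pi_i(\lambda^1)\ge v_i-\lambda^1\cdot d_i^*$, to obtain

$$\frac{B_i}{\alpha}+\Lambda\cdot d_i^*\ \ge\ v_i\Big(\frac1\kappa+\sum_{r=2}^R\theta_i^r\Big)+g_i^R-g_i^1. \tag{18}$$

If $v_i\le0$, the right side is at least $Mv_i$, because $\theta_i^r\le1$ and $M=R-1+1/\kappa$.

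If $v_i>0$, let $\Theta_i=\prod_{r=2}^R\theta_i^r=g_i^1/g_i^R\le1$. Since $g_i^1=m_i/\kappa\ge v_i/\kappa$,

$$g_i^R-g_i^1=g_i^1\Big(\frac1{\Theta_i}-1\Big)\ge\frac{v_i}{\kappa}\Big(\frac1{\Theta_i}-1\Big).$$

The right side of (18) is then at least

$$v_i\Big(\sum_{r=2}^R\theta_i^r+\frac1{\kappa\Theta_i}\Big)\ge R\gamma\,v_i.$$

The last step is the arithmetic–geometric mean inequality for $R$ positive numbers whose product is $1/\kappa$. The same inequality gives $M\ge R\gamma$.

Let $V=\sum_{i\in\mathcal S}\max\{v_i,0\}$. The total saving is $U=\sum_iB_i+\sum_ib_i$. By Theorem 2, attacked EVs have $B_i\ge0$, and

$$\sum_ib_i\ge\alpha\,\Lambda\cdot s\ge\alpha\sum_{i\in\mathcal S}\Lambda\cdot d_i^*.$$

Summing (18) over $\mathcal S$ therefore gives

$$U\ge\alpha\big[R\gamma V-M(V-W)\big]=\alpha\big[MW-(M-R\gamma)V\big]. \tag{19}$$

To bound $V$, assign $hd_i^*$ to the EVs with $v_i>0$ and $0$ to the other EVs in $\mathcal S$. This is feasible in (2), because

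$$\sum_{i:v_i>0}hd_i^*\le h\sum_{i\in\mathcal S}(x_i^0+d_i^*)\le hC\le s.$$

By concavity, its saving is at least $hV$, so $V\le W/h$. Substituting into (19) and using $h/\alpha=hM+(R-M)+\nu$,

$$U\ge\frac\alpha h\,(hM-M+R\gamma)\,W=\Big(1-\frac\alpha h\big[R(1-\gamma)+\nu\big]\Big)W.$$

Since $\alpha/h\le1/(hR+\nu)$ and $W\ge0$, this is at least $(1-\bar\varepsilon)W$. ∎

*Proof of Theorem 4:* Fix a rational $q\in[\kappa^{-1/R},1)$ and a positive integer $n_0$ such that $n_r=q^rn_0$ is an integer for all $r\le R$.

(a) *The instance.* There is one slot, with rating 1. An *incumbent* has $\mathcal X=[0,1]$, rated power 1, fallback $1-h$, and cost $-x$. Each of $n_0$ *newcomers* has $\mathcal X=[0,1/n_R]$, rated power $1/n_R$, fallback $0$, and cost $-x/q$.

*Two patterns.* Let $\mathcal S_0$ be the set of newcomers. For $r=1,\dots,R$, draw $\mathcal S_r$ uniformly among the subsets of $\mathcal S_{r-1}$ of size $n_r$, independently of the protocol's randomness.

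For each $i\in\mathcal S_{r-1}\setminus\mathcal S_r$, pattern $E$ erases all messages to and from $i$ in rounds $r,\dots,R$. Pattern $E'$ does the same, except that it delivers the downlink of round $r$. Both attack $\mathcal S_0\setminus\mathcal S_R$, whose rated power is $q^{-R}-1\le\tau$.

Run a safe protocol under both patterns with the same randomness. By induction over the rounds, the operator receives the same uplinks and sends the same downlinks in both runs. The incumbent therefore selects the same load $Y$ in both. Let $X$ and $X'$ be the total loads of the newcomers under $E$ and $E'$.

*Comparing the loads.* For $i\in\mathcal S_{r-1}$, let $y_i^r$ be the load that $i$ selects if it receives exactly its first $r$ downlinks. This load is determined by the protocol's randomness and by $\mathcal S_0,\dots,\mathcal S_{r-1}$. Condition on these. The event that $i$ receives exactly $r$ downlinks, and its conditional probability, are as follows.

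| | Under $E'$ | Under $E$ |
|---|---|---|
| $1\le r<R$ | $i\notin\mathcal S_r$, probability $1-q$ | $i\in\mathcal S_r\setminus\mathcal S_{r+1}$, probability $q(1-q)$ |
| $r=R$ | always, probability $1$ | $i\in\mathcal S_R$, probability $q$ |

In each row, the probabilities differ by the factor $q$. Newcomers that receive nothing have load zero. Summing over $i$ and $r$ gives

$$\mathbb E[X]=q\,\mathbb E[X']. \tag{20}$$

*The loss.* Safety under every realization of $E'$ gives $\mathbb E[X'+Y]\le1$. By (20), the expected saving under $E$ is

$$\mathbb E\big[X/q+Y-(1-h)\big]=\mathbb E[X'+Y]-(1-h)\le h.$$

Hence some fixed realization of $E$ has expected saving at most $h$. For every realization, the $n_R$ unattacked newcomers could fill the slot while the incumbent leaves it, so $W(\mathcal S)\ge1/q-(1-h)$. The loss is therefore at least

$$\frac{1/q-1}{h+1/q-1}.$$

Letting $q$ tend to $\kappa^{-1/R}$ proves the claim for one slot.

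*A charging instance.* For $h<1$, take unit-length slots $-L,\dots,L$ with rating 1, where $L\ge q^{-R}/(1-h)$. Let the tariff be $1$ before slot $0$, zero in slot $0$, and $1/q$ after it. The incumbent has window $\{-L,\dots,0\}$, with energy and rate limit $1$. Each newcomer has window $\{0,\dots,L\}$, with energy and rate limit $1/n_R$.

The fallbacks are as above in slot $0$ and spread the remaining energy evenly over the rest of each window, so Assumption 1 holds. The savings are the same functions of the loads in slot $0$ as before. The attack size and the bound on $W(\mathcal S)$ are also unchanged, so the same argument applies.

(b) Take only the newcomers, each with energy and rate limit $1/n_R$, and give them a common window of $T>q^{-R}$ slots with rating 1. Whatever their fallbacks, some slot has fallback load $\delta\le q^{-R}/T$. Let the tariff be zero in this slot and one elsewhere, so that the total saving equals the load in this slot minus $\delta$.

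Under $E$, the EVs that receive nothing contribute at most $\delta$ to this load. By the calculation leading to (20) and safety under $E'$, the others contribute at most $q$ in expectation. The expected saving is thus at most $q$.

The unattacked EVs could fill the slot, so $W(\mathcal S)\ge1-\delta$. The loss is at least $1-q/(1-\delta)$. Let $T\to\infty$ and then $q\to\kappa^{-1/R}$. ∎

*Proof of Theorem 1 and Corollary 1:* Theorems 2(a) and 3 give the upper bound in (11). Theorem 4(a) gives the lower bound, which is trivial for $\tau=0$. For $h=1$, we have $\nu=0$, and both sides equal $1-\kappa^{-1/R}$.

If $\varepsilon^*\le\varepsilon$, then (11) gives $(1-\varepsilon)(\kappa^{1/R}-1)\le h\varepsilon$. Necessity follows from $\kappa^{1/R}-1\ge(\ln\kappa)/R$, and sufficiency follows from $R(1-\kappa^{-1/R})\le\ln\kappa$. Finally, $\nu\le\min\{\tau,1\}\le\log_2\kappa\le1.45\ln\kappa$. ∎

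*Proof of Corollary 2:* Add a virtual agent $0$ with $\mathcal X_0=[0,C]$, fallback $0$, and cost $J(C-x_0)$. The operator simulates this agent, so it is never attacked, and $h$ and $\tau$ are unchanged. The fallback cost of the enlarged instance is $J^0$. Since $J$ is nondecreasing, its benchmark (2) equals $J^0-J^*(\mathcal S)$.

Safety gives $\sum_{i\in\mathcal N}x_i\le C-x_0$, so $J_{\rm tot}$ is at most the total cost in the enlarged instance. By Theorem 3, that cost is at most $J^0-(1-\bar\varepsilon)(J^0-J^*(\mathcal S))$. ∎

*Proof of Corollary 3:* Exclude the negligible events that certified broadcast fails or that an acknowledgment is forged. Each certified message was then checked by an honest signer. The certified messages thus form a single sequence for rounds $1,\dots,r^*$, with nested active sets and with the prescribed prices and installments. If no message is certified, the run corresponds to erasing all downlinks of round 1.

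Otherwise, let $\ell_i\le r^*$ be the last certified round that lists EV $i$ as active. Its signed acknowledgments show that it accepted all earlier rounds, and it cannot accept a later one. A Byzantine EV is assigned the installments of the rounds that it acknowledged while active. Hence $k_i\in\{\ell_i-1,\ell_i\}$ for every EV.

Erase the downlink of round $\ell_i$ if $k_i=\ell_i-1$, and erase the uplink of round $\ell_i$ if $k_i=\ell_i<R$. By induction over the rounds, an honest operator under this pattern produces the same active sets, prices, and schedules. If $\tau C\ge\sum_ip_i$, the pattern is $\tau$-limited, and Theorems 2 and 3 apply. ∎
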